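# MINIMAX SPATIAL DENSITY ESTIMATION IN WIENER SPACE: THE RATE AT EVERY CURVE FOR SCALAR DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary random field of curves on $\mathbb Z^N$. Each curve is a scalar diffusion $dX=b(X)\,dt+dW$ started from zero, with an unknown Lipschitz drift of local Sobolev smoothness $s>3/2$. Its density with respect to Wiener measure is estimated from $n$ sites. When the mixing coefficient between two sites decays polynomially with exponent larger than $N$, we determine the minimax risk, up to constants, at every continuous curve $x$. It is given by an explicit integral involving the Fourier transform of the occupation measure of $x$. The rate is always polynomial, whereas the small ball kernel estimator with a deterministic bandwidth is at best logarithmic at every Hölder curve. The zero curve, which has the largest Wiener small ball probabilities, has the slowest rate. The rate is $n^{-1/2}$ exactly when $x$ has an occupation density in the Sobolev space of order one. For almost every fractional Brownian path, this happens if and only if the Hurst index is below $1/3$. Under a stronger mixing condition we also find the minimax uniform rate over a whole ball of curves.

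**Key Words:** Density estimation; Random fields; Wiener measure; Minimax lower bounds; Occupation measure; Small ball probabilities.

## 1. Introduction

Environmental and geological surveys often record one curve at each site of a region. The law of such a curve can be described by its density $f$ with respect to a reference measure $\mu$ on a function space. Dabo-Niang & Yao (2011) estimate $f(x)$ by a weighted count of the observed curves in a small ball $B(x,h)$. From $n$ sites of a mixing field they obtain the pointwise rate

$$h+\sqrt{\frac{\log n}{n\,\mathbf P(X\in B(x,h))}},\tag{1.1}$$

as well as uniform versions of it. Their Remark 4.13 leaves its optimality open, and their Section 6 attributes the difficulty of the problem to the size of the small ball probabilities. Their main infinite dimensional example (Section 3.2.2) takes for $\mu$ the Wiener measure and for $X$, in particular, a diffusion. There (1.1) is at best of order $(\log n)^{-1/2}$.

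Two lines of work bear on this example. The first concerns Wiener densities. The kernel and orthogonal series estimators of Dabo-Niang (2004a,b) have logarithmic rates for diffusions, and Mas (2012) proved lower bounds of the same nature in functional regression. Polynomial rates were obtained by Chesneau et al. (2013) under abstract wavelet conditions, and by Delaigle & Meister (2021) for the integrated risk over a class of Gaussian mixtures.

The second concerns estimation of the drift from independent paths (Comte & Genon-Catalot (2020), Marie & Rosier (2023)). Inserting an estimated drift in Girsanov's formula is an established method of classification (Cadre (2013), Ella-Mintsa (2025)). The error is then averaged over a new curve drawn from the model. Such bounds do not control the error at a prescribed curve, which is the subject of (1.1).

Our aim is to find how far (1.1) can be improved for scalar time-homogeneous diffusions. For drifts of Sobolev smoothness $s>3/2$, we prove that at a curve $x$ no estimator has a maximal risk of smaller order than

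$$r_n(x)=\left(\frac1{2\pi}\int_{\mathbb R}\frac{\xi^2}{n+|\xi|^{2s}}\,\Big|\int_0^1e^{i\xi x(t)}dt\Big|^2d\xi\right)^{1/2}.\tag{1.2}$$

We also construct one estimator that attains this bound at all curves of a given ball, under a summable polynomial mixing rate for pairs of sites. The resulting rates include the following.

| Curve $x$ | Minimax rate |
|---|---|
| zero curve | $n^{-1/2+3/(4s)}$ |
| a.e. fractional Brownian path, $H>1/3$ | $n^{-1/2+(3-1/H)/(4s)}$ |
| a.e. fractional Brownian path, $H=1/3$ | $(\log n/n)^{1/2}$ |
| a.e. fractional Brownian path, $H<1/3$ | $n^{-1/2}$ |

Thus the density is hardest to estimate where the observations are most concentrated. To our knowledge, formula (1.2) and the characterization of the curves with a parametric rate are new, even for independent data.

Several ideas are borrowed. The risk for a linear functional is classically given by a modulus of continuity (Ibragimov & Khas'minskii (1985), Donoho & Liu (1991)), and on a Hilbert ball one regularized estimator serves for all such functionals (Li (1982)). Local time estimators are standard for diffusions (Kutoyants (2004)). The principle that rough curves have smooth occupation densities goes back to Berman (1969), and it underlies the regularization by noise of Catellier & Gubinelli (2016).

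Section 2 gives the model and the estimator. Section 3 describes the quantity (1.2). Section 4 contains the lower and upper bounds, which Section 5 applies to particular curves. Section 6 discusses their scope. All proofs are in the Appendix.

## 2. Theoretical framework

Let $\mathcal E$ be the space of continuous functions on $[0,1]$ vanishing at $0$, with the supremum norm $\|\cdot\|$, open balls $B(x,h)$ and Wiener measure $\mu$. Fix $R\ge1$, $M>0$ and $s>3/2$, and set

$$\mathcal G=\{x\in\mathcal E:\|x\|\le R\},\qquad I=[-R,R],\qquad J=[-R-1,R+1].$$

Fix a $C^\infty$ function $\zeta$ equal to $1$ on $I$ and to $0$ outside $J$. We write $\mathcal Fg(\xi)=\int e^{i\xi u}g(u)\,du$. The real Sobolev space $\mathbb H^s$ on $\mathbb R$ has norm

$$\|g\|_{\mathbb H^s}^2=\frac1{2\pi}\int(1+|\xi|^{2s})|\mathcal Fg(\xi)|^2d\xi .$$

The norm of $L^2(\mathbb R)$ is $\|\cdot\|_2$, and $|Y|_p=(\mathbf E|Y|^p)^{1/p}$ for a random variable $Y$.

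A stationary $\mathcal E$-valued field $(X_{\mathbf i},\mathbf i\in\mathbb Z^N)$ is observed on $\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$. The sample size is $n=n_1\cdots n_N\ge3$, and the shape of the rectangle is unrestricted.

### 2.1. Assumption on the marginal law

Let $P_b$ be the law of the solution of $dX=b(X)\,dt+dW$, $X(0)=0$.

**H1 -** The law of $X_{\mathbf i}$ is $P_b$ for some $b$ in

$$\Sigma=\{b\in C^1(\mathbb R):\ |b(0)|+\|b'\|_\infty+\|\zeta b\|_{\mathbb H^s}\le M\}.$$

For suitable $M$ this covers Brownian motions with drift and Ornstein–Uhlenbeck processes. By the formulas of Girsanov and Itô, $P_b$ has the $\mu$-density

$$f_b(x)=\exp\Big\{\int_0^{x(1)}b(u)\,du-\frac12\int_0^1(b'+b^2)(x(t))\,dt\Big\}.\tag{2.1}$$

This is the only continuous version, and it equals $\lim_{h\to0}P_b(B(x,h))/\mu(B(x,h))$ at every $x$. On bounded sets, $\log f_b$ is bounded uniformly in $b\in\Sigma$. We put $F=\sup\{f_b(x):b\in\Sigma,\ x\in\mathcal G\}$.

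### 2.2. Dependency conditions

For finite disjoint sets of sites $E,E'$, let $\alpha(E,E')$ be the strong mixing coefficient between the $\sigma$-fields generated by $(X_{\mathbf i},\mathbf i\in E)$ and $(X_{\mathbf i},\mathbf i\in E')$. Fix $A>0$.

**H2 -** $\alpha(\{\mathbf i\},\{\mathbf j\})\le A|\mathbf i-\mathbf j|^{-\theta}$ for all $\mathbf i\ne\mathbf j$, where $\theta>N$.

**H3 -** $\alpha(E,E')\le A\min(\operatorname{Card}E,\operatorname{Card}E')\operatorname{dist}(E,E')^{-\theta}$ for all $E,E'$, where $\theta\ge4N$.

Condition H3 implies H2 and is used only for the uniform rate. With a bound of the form H3, Dabo-Niang & Yao require $\theta>2N(\beta+1)$ for a set covered by $n^\beta$ small balls. We need neither a covering condition nor their condition on joint densities.

Unless stated otherwise, the positive constants $c,C$ depend only on $R,M,s,\zeta,N,A,\theta$.

### 2.3. The estimator

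Almost surely, $X_{\mathbf i}$ has a continuous occupation density (local time) $L_{\mathbf i}$, defined by $\int_0^1g(X_{\mathbf i}(t))dt=\int gL_{\mathbf i}$. Put

$$m_b(u)=\mathbf EL_{\mathbf i}(u),\qquad \bar L=\frac1n\sum_{\mathbf i\in\mathcal I_{\mathbf n}}L_{\mathbf i}.$$

By Lemma 7.2, there is $c_0=c_0(M,R)>0$ such that the restriction of every $m_b$ to $J$ lies in

$$\mathcal M=\{v:J\to[c_0,1/c_0]\ \text{ with Lipschitz constant at most }1/c_0\}.$$

This set is closed and convex in $L^2(J)$. Let $\widehat m$ be the projection of $\bar L$ on $\mathcal M$. Let $\widehat w=\zeta/\widehat m$ on $J$ and $\widehat w=0$ elsewhere.

Let $\mathbb H^1_0(J)$ be the space of functions in $\mathbb H^1$ that vanish outside $J$. For $\psi$ in this space, set

$$S_{\mathbf i}(\psi)=\int_0^{X_{\mathbf i}(1)}\psi-\frac12\int\psi'L_{\mathbf i},\qquad D_{\mathbf n}(\psi)=\frac1n\sum_{\mathbf i\in\mathcal I_{\mathbf n}}S_{\mathbf i}(\psi).$$

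The variable $S_{\mathbf i}(\psi)$ is a pathwise version of $\int_0^1\psi(X_{\mathbf i})dX_{\mathbf i}$. Almost surely, $D_{\mathbf n}$ is a continuous linear form on $\mathbb H^1_0(J)$, so it can be applied to random functions. For $\lambda\ge1$ and $k_\lambda(u)=\sin(\lambda u)/(\pi u)$, define

$$\widehat b_\lambda(u)=D_{\mathbf n}\big(\widehat w\,k_\lambda(u-\cdot)\big),\qquad \widehat f_\lambda=\min\big(f_{\widehat b_\lambda},F\big).\tag{2.2}$$

The function $\widehat b_\lambda$ is smooth, with bounded derivatives. Hence $f_{\widehat b_\lambda}$, before truncation, is a probability density with respect to $\mu$.

## 3. Occupation measures and small ball probabilities

### 3.1. Small balls

Let $\mathcal S$ be the Cameron–Martin space of absolutely continuous $y\in\mathcal E$ with $\int_0^1y'^2<\infty$. We shall use three classical facts (see Li & Shao (2001)). For $x\in\mathcal E$ and $y\in\mathcal S$,

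$$\begin{gathered}\mu(B(x,h))\le\mu(B(0,h)),\qquad \mu(B(y,h))\ge e^{-\frac12\int y'^2}\mu(B(0,h)),\\ \mu(B(0,h))\sim\tfrac4\pi e^{-\pi^2/(8h^2)}\quad(h\to0).\end{gathered}\tag{3.1}$$

In particular, $P_b(B(y,h))$ has the same order at all curves $y\in\mathcal S$.

### 3.2. The rate function

The occupation measure $\nu_x$ of a curve $x$ is the image of Lebesgue measure on $[0,1]$ under $x$. Its Fourier transform $\Phi_x(\xi)=\int_0^1e^{i\xi x(t)}dt$ is the function appearing in (1.2). The two extreme behaviours of $r_n(x)$ are as follows.

**Proposition 3.1.** *Let $x\in\mathcal E$.*

*(i) We have $r_n(x)\le r_n(0)=c_s\,n^{-1/2+3/(4s)}$, and*
$$r_n(x)^2/r_n(0)^2\to\sum_u\nu_x(\{u\})^2 .$$
*So the slowest order occurs exactly when $x$ spends positive time at some level.*

*(ii) The sequence $\sqrt n\,r_n(x)$ is increasing. It is bounded if and only if $\nu_x$ has a density in $\mathbb H^1$.*

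To describe intermediate cases, we say that $x$ has *index* $\rho\ge0$ if

$$\int_{2^j}^{2^{j+1}}|\Phi_x(\xi)|^2d\xi\asymp2^{j(1-\rho)}\qquad(j\to\infty).$$

Here and below, the constants in $\asymp$ may depend on the curve. For such a curve, $r_n(x)^2\asymp\sum_{j\ge0}2^{j(3-\rho)}/(n+2^{2js})$. Splitting the sum at $2^{2js}=n$ gives $r_n(x)\asymp v_n(\rho)$, where

$$v_n(\rho)=\begin{cases}n^{-1/2+(3-\rho)/(4s)},&\rho<3,\\ (\log n/n)^{1/2},&\rho=3,\\ n^{-1/2},&\rho>3.\end{cases}\tag{3.2}$$

## 4. Asymptotic results

### 4.1. The minimax rate at a given curve

Let

$$\mathcal R_{\mathbf n}(x)=\inf_T\ \sup\ \mathbf E|T-f_b(x)|.$$

The infimum is over all estimators, and the supremum is over all stationary fields satisfying H1 and H2.

**Theorem 4.1 (lower bound).** *For every $\mathbf n$ and every $x\in\mathcal G$,*
$$\mathcal R_{\mathbf n}(x)\ge c\,r_n(x).$$
*This remains true if the supremum is restricted to independent fields.*

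**Theorem 4.2 (upper bound).** *Assume H1 and H2, and let $\lambda=n^{1/(2s)}$. For every $\mathbf n$ and every $x\in\mathcal G$,*

$$\mathbf E\big|\log f_{\widehat b_\lambda}(x)-\log f_b(x)\big|\le C\,r_n(x),\qquad \mathbf E\big|\widehat f_\lambda(x)-f_b(x)\big|\le C\,r_n(x).$$

*Consequently $c\,r_n(x)\le\mathcal R_{\mathbf n}(x)\le C\,r_n(x)$.*

Neither the constants nor the cut-off $\lambda$ depend on $x\in\mathcal G$. The next result shows that the restriction $\theta>N$ is necessary. Indeed, Section 5 exhibits curves with $x(1)\neq0$ and $r_n(x)\asymp n^{-1/2}$.

**Proposition 4.3.** *Suppose that the exponent in H2 is replaced by some $\theta\in(0,N]$. Let $x\in\mathcal G$ satisfy $x(1)\ne0$. Then, for $\mathbf n=(k,\dots,k)$ and large $k$,*
$$\mathcal R_{\mathbf n}(x)\ge c_x(\log n/n)^{1/2}.$$

### 4.2. The uniform rate

The ball $\mathcal G$ cannot be covered by finitely many small balls. The uniform rate over it is nevertheless polynomial.

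**Theorem 4.4.** *Let $\varepsilon_n=(\log n/n)^{1/2-3/(4s)}$. Under H1 and H3, with $\lambda=(n/\log n)^{1/(2s)}$,*

$$\mathbf E\sup_{x\in\mathcal G}|\widehat f_\lambda(x)-f_b(x)|\le C\varepsilon_n .$$

*For large $n$, every estimator has uniform risk at least $c\,\varepsilon_n$ for some independent field satisfying H1.*

### 4.3. The small ball estimator

Let $K$ be nonincreasing and right-continuous on $[0,\infty)$, with $K(0)=1$ and $K=0$ on $[1,\infty)$. The estimator (3.1) of Dabo-Niang & Yao (2011) has the form

$$\widetilde f_{\mathbf n}(x)=\frac1{na}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K(\|X_{\mathbf i}-x\|/h).$$

No sharper analysis of this estimator can give the rates above.

**Theorem 4.5.** *Let $x\in\mathcal G$ be Hölder continuous of order $\gamma\in(0,1]$. There is $c_{x,K}>0$ such that, for large $n$, for all deterministic $a,h>0$, and for independent observations,*

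$$\sup_{b\in\Sigma}\mathbf E|\widetilde f_{\mathbf n}(x)-f_b(x)|\ge c_{x,K}(\log n)^{-1-2/\gamma}.$$

*Three constant drifts suffice in the supremum.*

## 5. Applications

By Theorems 4.1 and 4.2, each evaluation of $r_n(x)$ below gives the minimax rate at $x$ under H1 and H2, for any $R\ge\max(1,\|x\|)$.

### 5.1. Curves with small ball probabilities of the same order

For $0<\kappa<2$, let $x_\kappa$ be the quantile function of the Beta$(\kappa,\kappa)$ distribution.

**Proposition 5.1.** *The curve $x_\kappa$ belongs to $\mathcal S$, so that $P_b(B(x_\kappa,h))\asymp e^{-\pi^2/(8h^2)}$ as $h\to0$. Moreover $r_n(x_\kappa)\asymp v_n(2\kappa)$.*

These curves and the zero curve realize every exponent in $[\frac12-\frac3{4s},\frac12]$, although (1.1) has the same order at all of them. The rate is parametric for $\kappa>3/2$.

### 5.2. Rough curves

Let $W^H$ be a fractional Brownian motion with Hurst index $H\in(0,1)$.

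**Theorem 5.2.** *(i) For almost every path $x$ of $W^H$, we have $r_n(x)\asymp v_n(1/H)$.*

*(ii) If $H<1/3$ and $x_0\in\mathcal E$, then $r_n(x_0+W^H)\asymp n^{-1/2}$ almost surely.*

The case $H=1/2$ gives the rate $n^{-1/2+1/(4s)}$ at $\mu$-almost every fixed curve. Part (ii) says that the curves with a parametric rate form a prevalent, hence dense, subset of $\mathcal E$. Its analytic content is known: Galeati & Gubinelli (2020) prove stronger prevalence results for occupation densities.

### 5.3. Comparing two spatial distributions

The applications of Dabo-Niang & Yao take the law of a second field as reference measure. Suppose that two fields observed on $\mathcal I_{\mathbf n}$ satisfy H1 and H2, with drifts $b_1$ and $b_2$. Then $\log(dP_{b_1}/dP_{b_2})=\log f_{b_1}-\log f_{b_2}$. By Theorem 4.2, its value at $x\in\mathcal G$ is estimated with mean error at most $Cr_n(x)$, whatever the dependence between the two fields.

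## 6. Conclusion and discussions

For the diffusions of H1, the rate (1.1) can be improved to (1.2) and no further. The reason is visible in (2.1), whose least regular term is $\int b'\,d\nu_x$. A curve that rests at one level requires the value of $b'$ at that level. A curve with a smooth occupation density requires only a smooth average of $b$. Every observed path that visits these levels is informative, however far it lies from $x$ in norm.

The results rely on the diffusion structure, and we claim no improvement over the class of all Lipschitz densities. We have assumed a scalar drift that does not depend on time, completely observed curves, and known $s$ and $M$. Discrete sampling and adaptation are not treated.

## 7. Appendix

We use two standard lower bounds (Tsybakov (2009), Chapter 2), in which KL denotes the Kullback–Leibler divergence.

* *Le Cam.* If two laws have $\mathrm{KL}\le1/2$ and their parameters are at distance $\delta$, the maximal risk is at least $\delta/4$.
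* *Fano.* The same conclusion holds for $k\ge16$ laws with pairwise $\mathrm{KL}\le\frac14\log k$ and pairwise distances at least $\delta$.

**Lemma 7.1.** *Under H2 there is $p\in(2,\infty)$ such that, for every finite set $E$ and every measurable $G$,*

$$\operatorname{Var}\sum_{\mathbf i\in E}G(X_{\mathbf i})\le C\operatorname{Card}(E)\,|G(X_{\mathbf 0})|_p^2 .$$

*Proof.* Choose $p$ with $\theta(1-2/p)>N$. Davydov's inequality bounds the covariance at sites $\mathbf i\neq\mathbf j$ by $C\alpha(\{\mathbf i\},\{\mathbf j\})^{1-2/p}|G(X_{\mathbf 0})|_p^2$. This is summable in $\mathbf j$. □

In the next lemma we omit the site index.

**Lemma 7.2.** *The following hold uniformly in $b\in\Sigma$, for every $p\ge2$.*

*(i) $\sup_{u\in\mathbb R}|L(u)|_p\le C_p$.*

*(ii) On $J$, the function $m_b$ is bounded below by $c$ and has Lipschitz constant at most $C$, where $c,C$ depend only on $M,R$.*

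*(iii) If $\psi$ is Lipschitz and vanishes outside $J$, then*
$$\mathbf ES(\psi)=D(\psi):=\int\psi\,b\,m_b,\qquad |S(\psi)|_p\le C_p\|\psi\|_2 .$$

*(iv) $\mathrm{KL}(P_b,P_{\tilde b})\le C\|b-\tilde b\|_2^2$ for $\tilde b\in\Sigma$.*

*Proof.* (i) We have $|b(u)|\le M(1+|u|)$, so Gronwall's lemma gives $\|X\|\le e^M(M+\|W\|)$. Tanaka's formula reads

$$L(u)=|X(1)-u|-|u|-\int_0^1\operatorname{sgn}(X-u)\,dW-\int_0^1\operatorname{sgn}(X-u)\,b(X)\,dt .$$

The stochastic integral is standard normal. The sum of the other terms is at most $C(1+\|X\|)$ in absolute value.

(ii) Taking expectations gives

$$m_b(u)=\mathbf E|X(1)-u|-|u|-\int\operatorname{sgn}(v-u)\,b(v)\,m_b(v)\,dv .$$

The Lipschitz constant on $J$ is therefore at most $2+2\sup_J|b\,m_b|$.

Under $\mu$, the mean of $L(u)$ is $\int_0^1(2\pi t)^{-1/2}e^{-u^2/2t}dt$, which is at least some $2c_1>0$ on $J$. By (i) and the Cauchy–Schwarz inequality, there is $R'$ with $\int_{\|y\|\le R'}L(u)\,d\mu\ge c_1$ for all $u\in J$. Since $f_b\ge c$ on $\{\|y\|\le R'\}$, we get $m_b\ge c\,c_1$ on $J$.

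(iii) The Itô–Tanaka formula for a primitive of $\psi$ gives

$$S(\psi)=\int_0^1\psi(X)\,dW+\int_0^1(\psi b)(X)\,dt,$$

which yields the mean. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities bound the $p$-norms of the two terms by $C_p\big|\int\psi^2L\big|_{p/2}^{1/2}$. By Minkowski's inequality and (i), this is at most $C_p\|\psi\|_2$.

(iv) By Girsanov's theorem the divergence equals $\frac12\int(b-\tilde b)^2m_b$, and $m_b$ is bounded by (i). □

We now equip $\mathbb H^s$ with the Hilbert norm

$$\|g\|_{(n)}^2=\frac1{2\pi}\int(n+|\xi|^{2s})|\mathcal Fg|^2d\xi=\|g\|_{\mathbb H^s}^2+(n-1)\|g\|_2^2,$$

and write $\|\cdot\|_*$ for the dual norm. By (2.1), for $g\in\mathbb H^s$,

$$\log f_{b+g}(x)-\log f_b(x)=\Lambda_{b,x}(g)-\frac12\int g^2d\nu_x,\tag{7.1}$$

where

$$\Lambda_{b,x}(g)=\int_0^{x(1)}g-\frac12\int g'\,d\nu_x-\int bg\,d\nu_x .$$

**Lemma 7.3.** *For $x\in\mathcal G$ and $b\in\Sigma$,*

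$$r_n(x)\ge c\,n^{-1/2},\qquad\|\Lambda_{b,x}\|_*\le C\,r_n(x),\qquad\|\Lambda_{0,x}\|_*\ge c\,r_n(x).$$

*Proof.* Fourier inversion gives

$$\int g'd\nu_x=\frac1{2\pi}\int(-i\xi)\,\mathcal Fg(\xi)\,\overline{\Phi_x(\xi)}\,d\xi .$$

Hence the form $g\mapsto\int g'd\nu_x$ has dual norm exactly $r_n(x)$. The norm is attained at the real function with transform $i\xi\Phi_x(\xi)/(n+|\xi|^{2s})$. Testing this form on $u\zeta(u)$, whose norm is at most $C\sqrt n$, proves the first inequality.

The form $g\mapsto\int_0^{x(1)}g$ has norm at most $\sqrt{R/n}$. For the last term of $\Lambda_{b,x}$, put

$$G(u)=\zeta(u)\int_0^u\zeta bg .$$

Then $G'=bg$ on $I$ and $\|G\|_2\le C\|g\|_2$. Since $\mathbb H^s$ is an algebra, we also have $\|G\|_{\mathbb H^s}\le C\|\zeta bg\|_{\mathbb H^s}\le C\|g\|_{\mathbb H^s}$. Therefore

$$\Big|\int bg\,d\nu_x\Big|=\Big|\int G'd\nu_x\Big|\le C\,r_n(x)\|g\|_{(n)},$$

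and the second inequality follows.

Finally, $\Lambda_{0,x}$ takes the value $x(1)$ at $\zeta$ and the value $(x(1)^2-1)/2$ at $u\zeta(u)$. One of these is at least $1/3$ in absolute value, so $\|\Lambda_{0,x}\|_*\ge c\,n^{-1/2}$. Thus

$$r_n(x)\le2\|\Lambda_{0,x}\|_*+2\sqrt{R/n}\le C\|\Lambda_{0,x}\|_*.\qquad\square$$

The next lemma deals with the random weight $\widehat w$ without splitting the sample. For $k\ge1$ and $\phi\in C^1(\mathbb R)\cap L^2(\mathbb R)$, let

$$e_k(u)=\sin\Big(\frac{k\pi(u+R+1)}{2R+2}\Big)\mathbf 1_J(u),\qquad \Delta(\phi)=D_{\mathbf n}(\widehat w\phi)-\int\zeta b\phi .$$

**Lemma 7.4.** *Under H1, almost surely, for all such $\phi$,*

$$\Delta(\phi)^2\le C\|\phi\|_2^2\,\|\bar L-m_b\|_{L^2(J)}^2+C\sum_{k\ge1}k^{-2}\{(D_{\mathbf n}-D)(e_k\phi)\}^2.\tag{7.2}$$

*If H2 also holds, then $\mathbf E\Delta(\phi)^2\le C\|\phi\|_2^2/n$ for each deterministic $\phi$.*

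*Proof.* Write

$$\Delta(\phi)=\int_J\zeta b\phi\,\frac{m_b-\widehat m}{\widehat m}+(D_{\mathbf n}-D)(\widehat w\phi).$$

Projection on $\mathcal M$ is a contraction that fixes $m_b$. This gives the first term of (7.2).

The function $\widehat w$ vanishes at the ends of $J$ and has Lipschitz constant at most $C$. Hence $\widehat w=\sum_ka_ke_k$ in $\mathbb H_0^1(J)$, with the deterministic bound $\sum_kk^2a_k^2\le C$. The form $\psi\mapsto(D_{\mathbf n}-D)(\psi\phi)$ is continuous on that space. Applying it term by term and using the Cauchy–Schwarz inequality gives the second term.

By Lemmas 7.1 and 7.2, $\operatorname{Var}\bar L(u)\le C/n$ and $\operatorname{Var}D_{\mathbf n}(e_k\phi)\le C\|\phi\|_2^2/n$, uniformly in $u$ and $k$. Taking expectations in (7.2) finishes the proof. □

Let $V_\lambda$ be the space of real $L^2$ functions with spectrum in $[-\lambda,\lambda]$, and let $\Pi_\lambda$ be the orthogonal projection on it. By (2.2), $\mathcal F\widehat b_\lambda(\xi)=D_{\mathbf n}(\widehat we^{i\xi\cdot})\mathbf 1_{|\xi|\le\lambda}$. Hence $\widehat b_\lambda\in V_\lambda$, and Plancherel's identity gives

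$$\int\big(\widehat b_\lambda-\Pi_\lambda(\zeta b)\big)\phi=\Delta(\phi),\qquad\phi\in V_\lambda.\tag{7.3}$$

The last lemma is needed only for Theorem 4.4. Its proof uses the spatial blocks of Tran (1990).

**Lemma 7.5.** *Assume H1 and H3. Let $\psi$ be Lipschitz, vanish outside $J$, and satisfy $\|\psi\|_2\le1$. Put $Z=\sqrt n\,(D_{\mathbf n}-D)(\psi)$. Then*

$$\mathbf E\big(|Z|-C\sqrt{\log n}\big)_+^2\le Cn^{-1/3}.$$

*Proof.* Let $\tau=n^{0.01}$, and let $\eta_{\mathbf i}$ be the centred version of $S_{\mathbf i}(\psi)\mathbf 1_{|S_{\mathbf i}(\psi)|\le\tau}$. All moments of $S_{\mathbf i}(\psi)$ are bounded, so Lemma 7.1 gives

$$\mathbf E\Big(Z-n^{-1/2}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\eta_{\mathbf i}\Big)^2\le C/n .$$

Tile $\mathbb Z^N$ by cubes of side $q=\lfloor n^{0.48/N}\rfloor$. Divide the cubes by parity into $2^N$ classes, so that two cubes of one class are at distance at least $q$. Fix a class, and let $U_1,\dots,U_k$ be the sums of $n^{-1/2}\eta_{\mathbf i}$ over the intersections of its cubes with $\mathcal I_{\mathbf n}$. Then

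$$|U_j|_\infty\le2n^{-0.01},\qquad\sum_j|U_j|_\infty\le2n^{0.51},\qquad\sum_j\operatorname{Var}U_j\le C .$$

The mixing coefficient between $U_j$ and $(U_1,\dots,U_{j-1})$ is at most $Aq^{N-\theta}\le Cn^{-1.44}$.

We use Hoeffding's identity. Let $U,V$ be bounded, let $V^*$ be a copy of $V$ independent of $U$, and let $\Psi$ have a Lipschitz derivative. Then

$$\mathbf E\Psi(U+V)-\mathbf E\Psi(U+V^*)=\iint\Psi''(u+v)\operatorname{Cov}(\mathbf 1_{U>u},\mathbf 1_{V>v})\,du\,dv .$$

The right side is at most $4\|\Psi''\|_\infty|U|_\infty|V|_\infty$ times the mixing coefficient of $U$ and $V$.

Let $\Psi_0(z)=(|z|-a)_+^2$. Replace $U_k,U_{k-1},\dots,U_1$ in turn by independent copies $U_j^*$. At step $j$, apply the identity with $U=\sum_{l<j}U_l$, $V=U_j$ and $\Psi(z)=\mathbf E\Psi_0(z+\sum_{l>j}U_l^*)$, for which $|\Psi''|\le2$. Summing the errors,

$$\mathbf E\Psi_0\Big(\sum_jU_j\Big)\le\mathbf E\Psi_0\Big(\sum_jU_j^*\Big)+Cn^{1.02-1.44}.$$

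Bernstein's inequality gives $\mathbf P(|\sum_jU_j^*|>z)\le2\exp(-cz\sqrt{\log n})$ for $z\ge\sqrt{\log n}$. If $a$ is a large multiple of $\sqrt{\log n}$, the first term on the right is therefore at most $C/n$. Adding the $2^N$ classes and the truncation error proves the lemma. □

**Proof of Proposition 3.1.** The inequality in (i) follows from $|\Phi_x|\le1=\Phi_0$. The substitution $\xi=n^{1/(2s)}z$ gives the value of $r_n(0)$, and also

$$\frac{r_n(x)^2}{r_n(0)^2}=\int_0^1\!\!\int_0^1\chi\big(n^{1/(2s)}(x(t)-x(t'))\big)\,dt\,dt'.$$

Here $\chi$ is the characteristic function of the probability density proportional to $z^2/(1+|z|^{2s})$. Since $\chi(0)=1$ and $\chi$ vanishes at infinity, dominated convergence gives the limit in (i).

By monotone convergence, $nr_n(x)^2$ increases to $\frac1{2\pi}\int\xi^2|\Phi_x|^2$. As $\Phi_x$ is bounded, this integral is finite exactly when $\nu_x$ has a density in $\mathbb H^1$. □

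**Proof of Theorem 4.1.** Choose $g$ with $\|g\|_{(n)}=1$ and $\Lambda_{0,x}(g)=\|\Lambda_{0,x}\|_*$. Since $s>3/2$, we have $\|g\|_\infty+\|g'\|_\infty+\|\zeta g\|_{\mathbb H^s}\le C$. Hence $b_\pm=\pm\eta g$ belong to $\Sigma$ for a small constant $\eta>0$. By Lemma 7.2(iv), after decreasing $\eta$,

$$\mathrm{KL}(P_{b_+}^{\otimes n},P_{b_-}^{\otimes n})\le C\eta^2n\|g\|_2^2\le C\eta^2\le1/2 .$$

By (7.1) and Lemma 7.3,

$$\log f_{b_+}(x)-\log f_{b_-}(x)=2\eta\|\Lambda_{0,x}\|_*\ge c\,r_n(x).$$

Both densities are bounded below on $\mathcal G$, so $f_{b_+}(x)-f_{b_-}(x)\ge c\,r_n(x)$. Le Cam's bound applies. □

**Proof of Theorem 4.2.** Put $g=\widehat b_\lambda-\zeta b$. We first show that every deterministic continuous linear form $\Lambda$ on $\mathbb H^s$ satisfies

$$\mathbf E\Lambda(g)^2\le C\|\Lambda\|_*^2.\tag{7.4}$$

Since $\lambda^{2s}=n$, we have $\|v\|_{(n)}^2\le2n\|v\|_2^2$ for $v\in V_\lambda$. So there is $\phi\in V_\lambda$ with $\|\phi\|_2^2\le2n\|\Lambda\|_*^2$ such that $\Lambda(v)=\int v\phi$ on $V_\lambda$. By (7.3) and Lemma 7.4,

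$$\mathbf E\,\Lambda\big(\widehat b_\lambda-\Pi_\lambda(\zeta b)\big)^2\le C\|\Lambda\|_*^2 .$$

Moreover $\|\zeta b-\Pi_\lambda(\zeta b)\|_{(n)}^2\le2M^2$, because $n\le|\xi|^{2s}$ for $|\xi|\ge\lambda$. This proves (7.4).

Applying (7.4) to evaluation at a point $u$ gives

$$\mathbf Eg(u)^2\le C\int\frac{d\xi}{n+|\xi|^{2s}}\le Cn^{-1+1/(2s)}\le Cn^{-1/2}.$$

On $I$ we have $\widehat b_\lambda=b+g$. So (7.1), (7.4) and Lemma 7.3 yield

$$\mathbf E|\log f_{\widehat b_\lambda}(x)-\log f_b(x)|\le C\|\Lambda_{b,x}\|_*+Cn^{-1/2}\le C\,r_n(x).$$

The second bound follows because $z\mapsto\min(e^z,F)$ is $F$-Lipschitz and $f_b(x)\le F$. □

**Proof of Proposition 4.3.** We use a Gaussian field with long memory. Let $\epsilon^{(j)}_{\mathbf l}$, for $j\ge0$ and $\mathbf l\in\mathbb Z^N$, be independent standard normal variables. For a small $\delta>0$, set

$$Z_{\mathbf i}=a_0\,\epsilon_{\mathbf i}^{(0)}+\delta\sum_{j\ge1}2^{-jN}\sum_{\mathbf l\in\mathbf i+[0,2^j)^N}\epsilon_{\mathbf l}^{(j)},$$

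with $a_0$ chosen so that $\operatorname{Var}Z_{\mathbf i}=1$. For $\mathbf i\ne\mathbf j$, the correlation of $Z_{\mathbf i}$ and $Z_{\mathbf j}$ lies between $0$ and $C\delta^2|\mathbf i-\mathbf j|^{-N}$.

Let $W^\circ_{\mathbf i}$ be independent Brownian bridges, independent of $Z$. Then $X_{\mathbf i}(t)=W_{\mathbf i}^\circ(t)+t(Z_{\mathbf i}+\beta)$ is a Brownian motion with constant drift $\beta$. The mixing coefficient of two jointly Gaussian families is at most their largest linear correlation (Kolmogorov & Rozanov (1960)). For $X_{\mathbf i}$ and $X_{\mathbf j}$ this is the correlation above. The required mixing bound thus holds for small $\delta$.

Let $j_0=\lfloor\log_2k\rfloor$. Add $\beta/(\delta j_0)$ to each $\epsilon_{\mathbf l}^{(j)}$ with $1\le j\le j_0$ and $\mathbf l\in[1,2k]^N$. This raises $Z_{\mathbf i}$ by $\beta$ for every $\mathbf i\in\mathcal I_{\mathbf n}$. The divergence between the samples with drifts $\beta$ and $0$ is therefore at most $C\beta^2n/j_0$. Take $\beta=c\sqrt{j_0/n}$ and apply Le Cam's bound, noting that $|e^{\beta x(1)-\beta^2/2}-1|\ge c_x\beta$ for small $\beta$. □

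**Proof of Theorem 4.4.** Note that $\varepsilon_n=\lambda^{3/2-s}=\lambda^{3/2}(\log n/n)^{1/2}$ and $1\le\lambda\le n^{1/3}$.

*Upper bound.* Let $g=\widehat b_\lambda-\zeta b$ and $\Xi=\sup_I(|g|+|g'|)$. By (7.1), the uniform error is at most $C\min(1,\Xi+\Xi^2)\le C\Xi$. By the Cauchy–Schwarz inequality in the Fourier domain, the bias $\Pi_\lambda(\zeta b)-\zeta b$ contributes at most $C\lambda^{3/2-s}$ to $\Xi$.

It remains to treat $v=\widehat b_\lambda-\Pi_\lambda(\zeta b)$. For $l=0,1,2$, the function $\phi_{l,u}=\lambda^{-l-1/2}k_\lambda^{(l)}(u-\cdot)$ lies in $V_\lambda$ and has $L^2$ norm at most $1$. By (7.3), $v^{(l)}(u)=\lambda^{l+1/2}\Delta(\phi_{l,u})$.

Combine (7.2), Lemma 7.5 and the inequality $z^2\le2a^2+2(|z|-a)_+^2$. This gives nonnegative variables $Y$ and $Y_{l,u}$ such that

$$n\lambda^{-2l-1}v^{(l)}(u)^2\le Y+Y_{l,u},\qquad\mathbf EY\le C\log n,\qquad\mathbf EY_{l,u}\le Cn^{-1/3}.$$

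Here $Y=C(n\|\bar L-m_b\|_{L^2(J)}^2+\log n)$ does not depend on $l$ or $u$.

Every $C^1$ function $w$ satisfies $w(u)^2\le2\lambda\int_u^{u+1/\lambda}(w^2+\lambda^{-2}w'^2)$. Taking $w=v^{(l)}$ for $l=0,1$, we obtain

$$n\lambda^{-2l-1}\,\mathbf E\sup_I(v^{(l)})^2\le4\,\mathbf EY+2\lambda\int_J\mathbf E(Y_{l,u}+Y_{l+1,u})\,du\le C\log n .$$

Hence $\mathbf E\Xi\le C\varepsilon_n$.

*Lower bound.* Let $G$ be smooth, odd and supported in $[-1,1]$, with $G'(0)=1$. For $1\le j\le\lambda/2$, put

$$u_j=(2j-1)/\lambda,\qquad b_j(u)=\eta\lambda^{1/2-s}G(\lambda(u-u_j)).$$

For small $\eta$ these drifts lie in $\Sigma$. The pairwise divergences between the corresponding independent samples are at most $C\eta^2n\lambda^{-2s}=C\eta^2\log n$. For small $\eta$ and large $n$, this is below $\frac14\log\lfloor\lambda/2\rfloor$.

Consider the curves $x(t)=u_j\min(1,t/\delta)$, which belong to $\mathcal G$. As $\delta\to0$,

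$$\log f_{b_k}(x)\to\int_0^{u_j}b_k-\tfrac12(b_k'+b_k^2)(u_j).$$

The limit is $0$ for $k\ne j$, and $-\frac\eta2\varepsilon_n(1+O(\lambda^{-2}))$ for $k=j$. The densities $f_{b_j}$ are thus $c\,\varepsilon_n$-separated in the uniform norm on $\mathcal G$, and Fano's bound applies. □

**Proof of Theorem 4.5.** Constants may here depend on $x$, $\gamma$ and $K$. Fix $\beta_0>0$ such that the constant drifts $\beta\in\{0,\pm\beta_0\}$ lie in $\Sigma$. Their densities are $f_\beta(y)=e^{\beta y(1)-\beta^2/2}$. Put $h_n=(\log n)^{-1/2}$.

Suppose first that $h\le h_n$. By (3.1), $n\mu(B(x,h))\le Cn^{1-\pi^2/8}\to0$. For $\beta=0$ the estimator then vanishes with probability tending to one, while $f_0(x)=1$.

Suppose now that $h>h_n$. Let $Q$ be the probability measure with $\mu$-density proportional to $K(\|y-x\|/h)$, and let $Z(y)=y(1)-x(1)$. The ratios $q_\beta=\mathbf E_\beta\widetilde f_{\mathbf n}(x)/f_\beta(x)$ satisfy $q_\beta=q_0\int e^{\beta Z}dQ$. Therefore

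$$q_{\beta_0}+q_{-\beta_0}-2q_0\ge q_0\beta_0^2\int Z^2dQ .$$

It follows that one of the three biases is at least $c\min(1,\int Z^2dQ)$ in absolute value.

Write $K(v)=\pi_K((v,1])$ for a probability measure $\pi_K$ on $(0,1]$, and choose $t_0>0$ with $\pi_K([t_0,1])\ge1/2$. Then $Q$ is a mixture of the measures $Q_r=\mu(\,\cdot\mid B(x,r))$. Because $\mu(B(x,r))$ increases with $r$, the radii $r\ge r_0:=t_0h_n$ have total weight at least $1/2$. It suffices to bound $\sigma_r^2=\int Z^2dQ_r$ from below for these radii.

Let $y(t)=x(t)+r_0t/2$. Then $B(y,r_0/4)\subset B(x,r)\cap\{Z>r_0/4\}$. A polygonal interpolant of $y$ with $O(r_0^{-1/\gamma})$ equal steps lies within $r_0/8$ of $y$, and the integral of its squared derivative is $O(r_0^{-2/\gamma})$. So (3.1) gives

$$Q_r(Z>r_0/4)\ge\mu(B(y,r_0/4))\ge\exp(-Cr_0^{-2/\gamma}).$$

On the other hand, $Q_r$ is a Gaussian measure conditioned on a convex set, so the law of $Z$ under $Q_r$ is log-concave. By Borell (1974), such a law satisfies $Q_r(|Z|>z)\le2e^{-cz/\sigma_r}$ for all $z>0$. Comparing the two bounds gives $\sigma_r\ge c\,r_0^{1+2/\gamma}$, that is, $\sigma_r^2\ge c(\log n)^{-1-2/\gamma}$. □

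**Proof of Proposition 5.1.** The occupation density of $x_\kappa$ is $\ell(u)=c_\kappa\{u(1-u)\}^{\kappa-1}$ on $(0,1)$. The curve is absolutely continuous, and $\int_0^1x_\kappa'^2=\int_0^1du/\ell(u)$ is finite because $\kappa<2$. The small ball statement follows from (3.1).

Poisson's integral shows that, for $\xi>0$, $|\Phi_{x_\kappa}(\xi)|$ is a constant multiple of $\xi^{1/2-\kappa}|\mathrm J_{\kappa-1/2}(\xi/2)|$, where $\mathrm J$ is the Bessel function. Its asymptotic expansion gives

$$|\Phi_{x_\kappa}(\xi)|^2=c'_\kappa\,\xi^{-2\kappa}\big\{\cos^2(\xi/2-\kappa\pi/2)+O(1/\xi)\big\}.$$

So $x_\kappa$ has index $2\kappa$, and (3.2) applies. □

**Proof of Theorem 5.2.** (i) We show that almost every path has index $1/H$. By self-similarity, $2^{j(1/H-1)}\int_{2^j}^{2^{j+1}}|\Phi_{W^H}|^2$ has the same law as

$$Y_T=\frac1T\int_1^2\Big|\int_0^Te^{iaW^H(t)}dt\Big|^2da,\qquad T=2^{j/H}.$$

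As $T\to\infty$,

$$\mathbf EY_T\to\int_1^2\!\!\int_{\mathbb R}e^{-a^2|v|^{2H}/2}\,dv\,da\in(0,\infty).$$

By Chebyshev's inequality and the Borel–Cantelli lemma, it suffices to prove that

$$\operatorname{Var}Y_T\le C(T^{H-1}+T^{-H}),\tag{7.5}$$

with constants now depending on $H$.

We use local nondeterminism, a notion due to Berman (1973). If $\Delta_1,\Delta_2,\Delta_3$ are the increments of $W^H$ over consecutive intervals of lengths $p,d,q$, then

$$\operatorname{Var}(z_1\Delta_1+z_2\Delta_2+z_3\Delta_3)\ge c\,(z_1^2p^{2H}+z_2^2d^{2H}+z_3^2q^{2H}).\tag{7.6}$$

Indeed, the moving average representation of $W^H$ shows that each increment keeps a fixed fraction of its variance given the earlier ones. The correlation matrix thus has determinant bounded below. Its eigenvalues are at most $3$, so the least one is bounded below too.

Expanding the square in $Y_T$, we find that $T^2\operatorname{Var}Y_T$ is four times the integral of

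$$\Gamma=\operatorname{Cov}(\cos aU,\cos a'V).$$

The integral is over $a,a'\in[1,2]$ and over the endpoints of two subintervals of $[0,T]$, on which $W^H$ has increments $U$ and $V$. With $\omega=\operatorname{Cov}(U,V)$,

$$\begin{aligned}\Gamma&=e^{-(a^2\operatorname{Var}U+a'^2\operatorname{Var}V)/2}\{\cosh(aa'\omega)-1\}\\&\le\min(1,4|\omega|)\exp\big\{-\tfrac12\min_\pm\operatorname{Var}(aU\pm a'V)\big\}.\end{aligned}$$

The four endpoints determine three consecutive intervals, of lengths $p,d,q$. The position of the leftmost endpoint contributes a factor at most $T$. There are two cases.

* *The two subintervals are disjoint.* Then $d$ is the gap between them, and $|\omega|\le pq\,d^{2H-2}$. Hence $\min(1,4|\omega|)\le(1+4pq)\,d^{H-1}$. By (7.6),
$$\Gamma\le(1+4pq)\,d^{H-1}e^{-c(p^{2H}+q^{2H})}.$$
The contribution is at most $CT^{1+H}$.

* *They overlap.* Then $d$ is the length of their intersection. In $aU\pm a'V$, the outer increments have coefficients of modulus at least $1$. The middle one has a coefficient of modulus at least $|a-a'|$. By (7.6),
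$$\Gamma\le e^{-c(p^{2H}+q^{2H})}\,e^{-c(a-a')^2d^{2H}}.$$
The integral of the last factor in $a'$ is at most $Cd^{-H}$. The contribution is at most $CT^{2-H}$.

This proves (7.5), and (3.2) gives the result.

(ii) For $x=x_0+W^H$,

$$\mathbf E|\Phi_x(\xi)|^2\le\int_0^1\!\!\int_0^1e^{-\xi^2|t-t'|^{2H}/2}\,dt\,dt'\le C\min(1,|\xi|^{-1/H}).$$

If $H<1/3$, it follows that $\int\xi^2|\Phi_x|^2<\infty$ almost surely. Proposition 3.1(ii) applies. □
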